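# Sharp Error Rates for Exact Permutation Weights under Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately exact permutation weights estimate the risk of a policy. Conformal methods for feedback covariate shift treat these weights as the ideal and work to approximate them. We show that the ideal itself can be inconsistent: with two actions and well-overlapping policies, its estimate of a risk of 1/2 can converge in law to a variable that takes only the values 1/5, 3/11, 8/11 and 4/5. We then determine when it is accurate. Suppose that the overlap is $\epsilon$ and that one observation changes each action probability by at most a factor $e^\beta$. The worst-case mean squared error after $n$ rounds is then of order $\min\{1,\ 1/(n\epsilon)+\beta/\sqrt\epsilon\}$, up to absolute constants. The upper bound has sub-Gaussian tails. It gives finite-sample high-probability risk control with no convergence or dimension assumption on the policies. For smooth plug-in learners we also find the limit law. Its variance comes from inverting the solution of a Lyapunov equation, and it can be any positive multiple of the self-normalized importance-weighted variance. In particular, a multiplier bootstrap that is valid for the Sinkhorn approximation can be invalid for the weights being approximated.

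## 1 Introduction

An agent that learns from data it collected itself produces dependent, non-exchangeable observations. Conformal inference handles this by conditioning on the unordered bag of calibration and test points. It reruns the learner on every ordering of the bag and weights each point by the probability that it came last [2]. These exact permutation weights underlie the guarantees of conformal policy control [3].

The weights are expensive to compute. Guo et al. [1] therefore freeze the observed policy sequence, apply Sinkhorn scaling, and prove asymptotic high-probability risk control for the resulting evaluator. They account for the distance to the exact weights as an approximation error. This raises a question: *if the exact weights were available, would they estimate the risk well?* Their known guarantees hold in expectation and do not answer it.

The first issue is the size of the error. The exact evaluator is the best guess of one test loss given the bag. It is close to the risk only if the bag hides the test point, and a learner that keeps its own data balanced makes an extra point easy to spot. We find the sharp worst-case error in terms of the learner's stability (Theorems 1 and 2).

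The second issue is the distribution of the error. Even when one observation moves the policy by only $O(1/n)$, feedback changes the variance of the exact evaluator at first order. We compute this variance (Theorem 3) and the resulting coverage of the bootstrap (Corollary 2).

## 2 Preliminaries and Related Work

### 2.1 Online Policy Learning and Exact Permutation Weights

An observation $Z_k$ consists of a context $X_k$, an action $A_k$ from a finite set, and an outcome. The context law and the conditional outcome law are fixed, so we identify a policy with the law it induces on observations. The loss is $L(Z_k)\in[0,1]$.

The logging policy $b_k$ is a function of $Z_{1:k-1}$. The candidate policy $q$ is a function of $Z=Z_{1:n}$, and its risk is $\ell=\int L\,dq$. We call $q$ *fixed* if it does not depend on $Z$, and *symmetric* if it does not depend on the order of $Z$. The test point is $Y=Z_{n+1}\sim q$.

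Put $b_{n+1}=q$. The exact weights sum to one and satisfy

$$
p_i\ \propto\sum_{\sigma:\,\sigma(n+1)=i}\ \prod_{k=1}^{n+1}b_k\big(A_{\sigma(k)}\mid X_{\sigma(k)};\,Z_{\sigma(1)},\dots,Z_{\sigma(k-1)}\big).
$$

Let $\mathcal E$ be the $\sigma$-field generated by the bag $\{Z_1,\dots,Z_{n+1}\}$. The **exact evaluator** is the bag-conditional risk of [1]:

$$
\widehat\ell=\sum_{i=1}^{n+1}p_iL(Z_i)=\mathbb E[L(Y)\mid\mathcal E].
$$

For a fixed candidate it is unbiased, so its mean squared error equals its variance.

### 2.2 Earlier Guarantees and Tools

**Permutation weights.** Weighted conformal prediction [4] was extended to one round of feedback in [5] and to many rounds in [2, 6]. These results give marginal coverage, and [3] controls expected risk. Bowden and Trippa [9] use a related Rao–Blackwellization in adaptive trials.

**High-probability guarantees.** For i.i.d. calibration data under a fixed shift, training-conditional bounds are known [7], and sharp ones appear in [8]. Their worst-case scale corresponds to our term $1/(n\epsilon)$. The closest work under feedback is [1]. Its guarantee is asymptotic and concerns Sinkhorn weights, fixed candidates, and logging policies that stabilize within a finite-dimensional affine family. We know of no earlier error rate or limit law for exact weights under multi-round feedback.

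**Borrowed ideas.** Our stability condition is a multiplicative form of uniform stability [12]. Splitting a common component off each policy is the "blanket" or "clone" device from privacy amplification [10, 11]. The adaptive results of [11] shuffle the inputs before the randomizers run, whereas here the order is forgotten after the feedback has acted. Our moment recursion follows the exchangeable-pair method [13]. The first example in Section 5 is Efron's biased coin [14]. Lyapunov equations are the classical description of fluctuations in urn models; see [15] for the scalar case.

## 3 Method

### 3.1 Replacing the Sum over Permutations by Single Swaps

Let $\tau_i$ exchange $Z_i$ and $Y$. Let $Z^{(i)}$ be the history with $Z_i$ replaced by $Y$.

**Lemma 1 (Swap identity).** *If the law of $\tau_i(Z,Y)$ has density $M_i$ with respect to the law of $(Z,Y)$, then for bounded $\Psi$,*

$$
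\mathbb E[\Psi\mid\mathcal E]=\mathbb E[M_i\,(\Psi\circ\tau_i)\mid\mathcal E].
$$

*Proof.* A bounded $\mathcal E$-measurable $F$ is invariant under the involution $\tau_i$. Hence $\mathbb E[M_i(\Psi\circ\tau_i)F]=\mathbb E[M_i\,((\Psi F)\circ\tau_i)]=\mathbb E[\Psi F]$. ∎

**Remark.** Linear combinations of swaps give explicit variables with the same bag-conditional mean as $\Psi$. Averaging over recent rounds will give the sharp rate. A time-dependent combination will give a variable that is itself almost a function of the bag, and this identifies the limit law.

### 3.2 Policy Selection with a Stability Margin

**Assumption 1.** There are a window length $1\le m\le n$, a fixed policy $\rho$, and numbers $\epsilon\in(0,1]$, $\beta\in[0,1]$, $\kappa\ge1$ such that the following hold for all histories.

1. **Overlap.** We have $b_k\ge\epsilon\rho$ for $n-m<k\le n$, and $q\le\kappa\rho$.
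2. **Stability.** Replacing one past observation multiplies each action probability of these $b_k$, and of $q$, by a factor in $[e^{-\beta},e^\beta]$.

For a fixed candidate one can take $\rho=q$ and $\kappa=1$. Put

$$
v=\frac1{m\epsilon}+m\beta^2 .
$$

Consider $K$ candidates indexed by $\lambda$. Let $\widehat\ell^+(\lambda)\ge\widehat\ell(\lambda)$ be any conservative version of the exact evaluator. For example, one may count the test loss as 1, or maximize over the unobserved test point. Select any $\widehat\lambda$ with

$$
\widehat\ell^+(\widehat\lambda)+90\,\kappa\sqrt{v\log(8K/\delta)}\le\alpha. \tag{1}
$$

If there is none, use a fallback policy whose risk is at most $\alpha$.

## 4 Theoretical Analysis

We first isolate the obstruction to accuracy. We then give matching finite-sample bounds, followed by the limit law.

**Proposition 1 (Balanced data force a noisy evaluator).** *For a fixed candidate, any learner, and any bounded $h$,*

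$$
\operatorname{Var}(\widehat\ell)\,\Big\{\operatorname{Var}\Big(\sum_{k\le n}h(Z_k)\Big)+\operatorname{Var}_q(h)\Big\}\ \ge\ \operatorname{Cov}_q(L,h)^2 .
$$

*Proof.* The sum $F=\sum_{k\le n+1}h(Z_k)$ is $\mathcal E$-measurable, and $Y$ is independent of $Z$. So $\operatorname{Cov}(\widehat\ell,F)=\operatorname{Cov}(L(Y),F)=\operatorname{Cov}_q(L,h)$. Apply Cauchy–Schwarz. ∎

**Remark.** This is an argument of Cramér–Rao type. Take $h=L$ with $\operatorname{Var}_q(L)>0$. Any controller that keeps its cumulative loss within $O(1)$ of $\alpha n$ makes the exact evaluator inconsistent.

**Theorem 1 (Finite-sample accuracy).** *Under Assumption 1, for a symmetric candidate, every even $r\ge2$, and every $\delta\in(0,1)$,*

$$
\|\widehat\ell-\ell\|_r\le33\,\kappa\sqrt{rv},\qquad
\mathbb P\Big(|\widehat\ell-\ell|>90\,\kappa\sqrt{v\log(8/\delta)}\Big)\le\delta .
$$

*For an arbitrary candidate, both bounds hold with $\bar\ell=\mathbb E[\ell\mid\mathcal E]$ in place of $\ell$.*

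A union bound over the candidates gives the following.

**Corollary 1 (Finite-sample high-probability risk control).** *If all $K$ candidates are symmetric and satisfy Assumption 1, then rule (1) deploys a policy with risk above $\alpha$ with probability at most $\delta$.*

**Remark.** The policies need not converge or belong to a small class, and the candidates may be trained on the calibration data. For an order-dependent candidate, $\bar\ell$ is the best mean-square approximation to $\ell$ by any function of the bag. The proof of Theorem 1 is in Appendix A.

**Theorem 2 (Sharp worst-case error).** *Let $R(n,\epsilon,\beta)$ be the supremum of $\mathbb E(\widehat\ell-\ell)^2$ over all environments, fixed candidates and learners satisfying Assumption 1 with $m=n$ and $\rho=q$. For all $n\ge1$, $\epsilon\in(0,1/2]$ and $\beta\in[0,1]$,*

$$
R(n,\epsilon,\beta)\ \asymp\ \min\Big\{1,\ \frac1{n\epsilon}+\frac{\beta}{\sqrt\epsilon}\Big\},
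$$

*with absolute constants. The lower bound needs only four actions and no contexts.*

**Remark.** In the worst case, rounds beyond $1/(\beta\sqrt\epsilon)$ no longer improve the order of the error. By contrast, the importance-weighted evaluator $n^{-1}\sum_k(q/b_k)(Z_k)L(Z_k)$ has mean squared error at most $1/(n\epsilon)$ for every $\beta$, by orthogonality of martingale differences. So for fixed candidates and $\beta\gg1/(n\sqrt\epsilon)$, the worst-case comparison favors importance weights. The variance bound in [1] treats the weights as fixed numbers, while the effect here comes from their randomness. The proof is in Appendix B.

We next consider learners that refit a smooth policy to running averages.

**Assumption 2.** Let $T$ map observations into a closed ball $\Theta\subset\mathbb R^d$ centered at 0. Put $\theta_0=0$ and $\theta_k=k^{-1}\sum_{i\le k}T(Z_i)$.

1. **Plug-in policies.** We have $b_k=\pi_{\theta_{k-1}}$ and $q=q_{\theta_n}$.
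2. **Smoothness.** With $\rho=\pi_0$, the densities $\omega_\theta=\pi_\theta/\rho$ and $q_\theta/\rho$ exist and are $C^2$ on $\Theta$. They and their first two derivatives are uniformly bounded, and $\omega_\theta$ is uniformly bounded away from zero.
3. **Stable equilibrium.** For some $\gamma\in(0,1/2)$, we have $\theta^{\mathsf T}\mathbb E_{\pi_\theta}T\le\gamma|\theta|^2$ on $\Theta$.

The observation space is arbitrary. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\rho)$, and put

$$
s=\nabla_\theta\omega_\theta|_{\theta=0},\qquad g=\frac{q_0}{\rho}\,(L-\mathbb E_{q_0}L).
$$

Define the **feedback operator** $B$ and the operator $\Sigma$ on $\mathcal H$ by

$$
Bh=\mathbb E_\rho[hs]^{\mathsf T}T,\qquad
\Sigma=\int_0^\infty e^{-t}e^{tB^*}e^{tB}\,dt .
$$

**Theorem 3 (Limit law).** *Under Assumption 2, $\Sigma$ is invertible and solves $\Sigma-B^*\Sigma-\Sigma B=I$. Moreover,*

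$$
\Big\|\widehat\ell-\ell-\frac1n\sum_{k\le n}(\Sigma^{-1}g)(Z_k)\Big\|_2=O(n^{\gamma-1}),\qquad
\sqrt n\,(\widehat\ell-\ell)\Rightarrow N\big(0,\langle g,\Sigma^{-1}g\rangle\big).
$$

**Remark.** For a fixed candidate, self-normalized importance weighting has limiting variance $\langle g,g\rangle$. So does the Sinkhorn evaluator under the assumptions of [1]. If $B+B^*\preceq0$ (negative feedback), then $e^{tB}$ is a contraction. Hence $\Sigma\preceq I$, and the exact variance is at least $\langle g,g\rangle$. If $B+B^*\succeq0$, it is at most $\langle g,g\rangle$. The two quadratic forms coincide exactly when $B+B^*=0$.

**Proof Sketch:** We split $ng$ into $n$ pieces and swap the $k$th piece into position $k$. The sum of the swapped terms is a martingale. The Lyapunov equation tells us how to choose the pieces so that this martingale is close to $\sum_k(\Sigma^{-1}g)(Z_k)$, which conditioning on the bag leaves essentially unchanged. Appendix C has the full proof.

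Now apply the multiplier bootstrap of [1] to one candidate, using exact weights. Put $\widetilde L_i=L(Z_i)$ for $i\le n$, $\widetilde L_{n+1}=1$, and $\widehat\ell^+=\sum_ip_i\widetilde L_i$. The bootstrap margin is $z_{1-\delta}\widehat\sigma$, where $z_{1-\delta}=\Phi^{-1}(1-\delta)$ and $\widehat\sigma^2=\sum_ip_i^2(\widetilde L_i-\widehat\ell^+)^2$.

**Corollary 2 (Bootstrap coverage with exact weights).** *Under Assumption 2, if the observation space is finite and $g\neq0$, then*

$$
\mathbb P\big(\ell\le\widehat\ell^++z_{1-\delta}\widehat\sigma\big)\ \longrightarrow\ \Phi\bigg(z_{1-\delta}\sqrt{\frac{\langle g,g\rangle}{\langle g,\Sigma^{-1}g\rangle}}\bigg).
$$

## 5 Examples

In both examples an observation is just an action $A\in\{-1,1\}$. The loss is $\mathbf 1\{A=1\}$ and the candidate is uniform, so $\ell=1/2$. Write $S_k=\sum_{i\le k}A_i$.

### 5.1 Inconsistency under a Biased Coin

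**Proposition 2.** *Let $b_k(a)=\frac12(1-a\,c_k\operatorname{sgn}S_{k-1})$, where $\operatorname{sgn}0=0$ and $\frac12\ge c_1\ge c_2\ge\dots>0$.*

*(a) For every $n$, $\operatorname{Var}(\widehat\ell)\ge c_n^2/12$.*

*(b) If $c_k\equiv1/3$, then along even $n$, $\widehat\ell$ converges in law to a variable with values $\frac15,\frac3{11},\frac8{11},\frac45$ and respective probabilities $\frac5{32},\frac{11}{32},\frac{11}{32},\frac5{32}$. At tolerance $\alpha=0.3$ and any fixed $\delta$, the bootstrap with exact weights certifies this unsafe candidate with probability tending to $1/2$.*

**Remark.** If $c_k\to0$, this learner satisfies all the assumptions of the bootstrap theorem in [1], with a uniform reference policy and the single feature $a$. The first-order expansion in their Appendix F then gives the Sinkhorn evaluator mean squared error $O(1/n)$. By (a), the exact evaluator can converge arbitrarily slowly on the same data. The proof is in Appendix D.

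### 5.2 Smooth Feedback

Let $T=A$ and $\pi_\theta(a)=\frac12(1+a\tanh(u\theta))$ with $u<1/2$. Assumption 2 holds, with $B=u$ and $\Sigma=1/(1-2u)$. The limiting variance of the exact evaluator is therefore $(1-2u)\langle g,g\rangle$.

At $u=0.45$, exact weights reduce the variance tenfold. At $u=-4$, they multiply it by nine, and a nominal 90% bootstrap bound has limiting coverage $\Phi(z_{0.9}/3)\approx67\%$.

## 6 Conclusion

Exact permutation weights are unbiased for a fixed candidate under every learner, but their accuracy depends on how strongly the learner reacts to its data. We found the sharp worst-case error, a finite-sample risk certificate, and the limit law for plug-in learners. The results also show that the Sinkhorn evaluator of [1] can be accurate when the exact evaluator is not.

We have not optimized the numerical constants or the dependence on $\kappa$, and we do not address the cost of computing the weights.

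## References

[1] Y. Guo, D. Prinster, S. Saria, A. Liu. High probability risk control for online policy learning. arXiv:2611.13163, 2026.

[2] D. Prinster, S. Stanton, A. Liu, S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). ICML, 2024.

[3] D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, S. Stanton. Conformal policy control. ICML, 2026.

[4] R. Tibshirani, R. Barber, E. Candès, A. Ramdas. Conformal prediction under covariate shift. NeurIPS, 2019.

[5] C. Fannjiang, S. Bates, A. Angelopoulos, J. Listgarten, M. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. PNAS, 2022.

[6] Y. Nair, L. Janson. Randomization tests for adaptively collected data. arXiv:2301.05365, 2023.

[7] M. Pournaderi, Y. Xiang. Training-conditional coverage bounds under covariate shift. arXiv:2405.16594, 2024.

[8] M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

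[9] J. Bowden, L. Trippa. Unbiased estimation for response adaptive clinical trials. Stat. Methods Med. Res., 2017.

[10] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[11] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[12] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[13] S. Chatterjee. Stein's method for concentration inequalities. Probab. Theory Related Fields, 2007.

[14] B. Efron. Forcing a sequential experiment to be balanced. Biometrika, 1971.

[15] D. Freedman. Bernard Friedman's urn. Ann. Math. Statist., 1965.

[16] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

## Appendix A. Proof of Theorem 1

Let $\mathbb P_\rho$ be the law under which $Z$ is generated as usual and $Y\sim\rho$ is independent of $Z$. We use Rio's inequality [16]: if $r\ge2$, $V,V'\in L^r$ and $\mathbb E[V'\mid V]=0$, then

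$$
\|V+V'\|_r^2\le\|V\|_r^2+(r-1)\|V'\|_r^2. \tag{2}
$$

**Lemma 2 (The bag hides the test point).** *Suppose the logging policies satisfy their conditions in Assumption 1. Let $|f(y,z)|\le1$ and $\int f(y,z)\rho(dy)=0$ for all $z$. Suppose that replacing one entry of $z$ changes $f$ by at most $2\beta$. Then under $\mathbb P_\rho$, for even $r\ge2$,*

$$
\big\|\mathbb E_\rho[f(Y,Z)\mid\mathcal E]\big\|_r\le16\sqrt{rv}.
$$

*Proof.* We may assume $\sqrt{rv}\le1/16$. The AM–GM inequality gives $2\beta\le v$.

**Step 1: mark draws from $\rho$.** In the window, write $b_k=\frac\epsilon2\rho+(1-\frac\epsilon2)\widetilde b_k$. Since $b_k-\frac\epsilon2\rho\ge b_k/2$, replacing one observation changes $\widetilde b_k$ by a relative amount at most $2(e^\beta-1)\le4\beta$.

Mark each round of the window independently with probability $\epsilon/2$. Draw marked rounds from $\rho$ and the other rounds of the window from $\widetilde b_k$. This generates $\mathbb P_\rho$. Let $J$ be the marked set and $N=|J|$. Chernoff's bound gives $\mathbb P(N<m\epsilon/4)\le e^{-m\epsilon/16}$. In Steps 2 and 3 we condition on a set $J$ with $N\ge m\epsilon/4$.

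**Step 2: swap with the marked rounds.** For $i\in J$, both $Z_i$ and $Y$ are drawn from $\rho$. The density in Lemma 1 is therefore

$$
M_i=\prod_{i<k\le n,\ k\notin J}\frac{\widetilde b_k(Z_k\mid Z^{(i)}_{1:k-1})}{\widetilde b_k(Z_k\mid Z_{1:k-1})}.
$$

Each factor is within $4\beta$ of 1 and has mean 1 given $(Y,Z_{1:k-1})$. By (2), every partial product has squared $L^r$ norm at most $e^{16rm\beta^2}$. Applying (2) to the partial products minus 1 gives

$$
\|M_i-1\|_r^2\le16rm\beta^2e^{16rm\beta^2}\le16e^{1/16}\,rv .
$$

Define

$$
W=\frac1N\sum_{i\in J}M_if(Z_i,Z^{(i)}),\qquad H(Z)=\frac1N\sum_{i\in J}f(Z_i,Z).
$$

By Lemma 1, $W$ and $f(Y,Z)$ have the same conditional mean given $\mathcal E$. Also,

$$
\eta:=\|W-H\|_r\le\max_{i\in J}\|M_i-1\|_r+2\beta\le5\sqrt{rv}.
$$

**Step 3: bound the moments of $H$.** For $i\in J$ we have $|H(Z^{(i)})-H(Z)|\le\chi:=2/N+2\beta\le9v$. Undo each swap and use $\mathbb E[f(Y,Z)\mid Z]=0$ to get

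$$
\mathbb E[WH^{r-1}]=\frac1N\sum_{i\in J}\mathbb E\Big[f(Y,Z)\big\{H(Z^{(i)})^{r-1}-H(Z)^{r-1}\big\}\Big].
$$

Put $x=\|H\|_r\le1$. Hölder's inequality and the mean value theorem give

$$
x^r=\mathbb E[(H-W)H^{r-1}]+\mathbb E[WH^{r-1}]\le\eta x^{r-1}+r\chi(x+\chi)^{r-2}.
$$

If $x\ge r\chi$, then $x^2\le\eta x+er\chi$, so $x\le\eta+\sqrt{er\chi}$. Otherwise $x\le\sqrt x\le\sqrt{r\chi}$. In both cases,

$$
\|W\|_r\le2\eta+\sqrt{9erv}\le15\sqrt{rv}.
$$

**Step 4: average over the marks.** By conditional Jensen, the norm in the lemma is at most $15\sqrt{rv}+e^{-m\epsilon/(16r)}$. The last term is at most $16rv\le\sqrt{rv}$. ∎

**Now we prove Theorem 1.** The true law has density $(q/\rho)(Y)$ with respect to $\mathbb P_\rho$. Put

$$
U=\mathbb E_\rho\big[(q/\rho)(Y)(L(Y)-\ell)\mid\mathcal E\big],\qquad D=\mathbb E_\rho\big[(q/\rho)(Y)\mid\mathcal E\big].
$$

Replacing one observation changes $q/\rho$ by at most $\kappa(1-e^{-\beta})\le\kappa\beta$. It changes $\ell$ by at most $1-e^{-\beta}\le\beta$. So Lemma 2 applies to $\kappa^{-1}(q/\rho)(L-\ell)$ and to $\kappa^{-1}(q/\rho-1)$. Hence $U$ and $D-1$ have $L^r(\mathbb P_\rho)$ norm at most $16\kappa\sqrt{rv}$.

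Let $\Delta=U/D$, with $\Delta=0$ when $D=0$. By Bayes' formula, $\Delta=\widehat\ell-\bar\ell$ almost surely under the true law. Since $|\Delta|\le1$,

$$
\Delta-U=\Delta(1-D),\qquad|\Delta|\le|U|+|D-1|. \tag{3}
$$

Therefore

$$
\mathbb E|\Delta|^r=\mathbb E_\rho\big[D|\Delta|^r\big]=\mathbb E_\rho\big[|U|\,|\Delta|^{r-1}\big]\le(32\kappa\sqrt{rv})^r .
$$

The history in any ordering of the bag is obtained from $Z$ by reordering and replacing at most one entry. For symmetric $q$ this gives $|\bar\ell-\ell|\le\beta\le\sqrt v$, and the moment bound follows.

For the tail bound, let $r$ be the least even integer with $r\ge\log(1/\delta)$. Then $2\le r\le\log(8/\delta)$. Apply Markov's inequality and use $33e<90$. ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** Assumption 1 remains true for shorter windows. Take $m=\min\{n,\lceil1/(\beta\sqrt\epsilon)\rceil\}$, with $m=n$ if $\beta=0$. Then $v\le1/(n\epsilon)+3\beta/\sqrt\epsilon$. Apply Theorem 1 with $r=2$, and note that $|\widehat\ell-\ell|\le1$.

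**Lower bound.** We build a learner that uses its common actions to offset its rare ones. Put $c=\epsilon^{-1/2}$ and $t=\beta\sqrt\epsilon/12$. The actions are $\pm1$ and $\pm c$, the candidate is uniform, and $L=\mathbf 1\{A=c\}$. With $S_k=\sum_{i\le k}A_i$, let

$$
b_k(\pm c)=\frac\epsilon4,\qquad
b_k(\pm1)=\frac12\Big(1-\frac\epsilon2\Big)\Big(1\mp\frac12\tanh(tS_{k-1})\Big).
$$

All four probabilities are at least $\epsilon/4$, so $b_k\ge\epsilon q$. Their logarithms are $t$-Lipschitz in $S_{k-1}$, and one replacement changes $S_{k-1}$ by at most $2c$. Since $2ct\le\beta$, the learner is $\beta$-stable.

First take $h=\mathbf 1\{A=c\}-\mathbf 1\{A=-c\}$. The $h(A_k)$ are martingale differences with variance $\epsilon/2$. Also $\operatorname{Var}_q(h)=1/2$ and $\operatorname{Cov}_q(L,h)=1/4$. Proposition 1 gives

$$
\operatorname{Var}(\widehat\ell)\ge\frac1{8(n\epsilon+1)}. \tag{4}
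$$

Now suppose $\beta>0$. Given the past, we have $\mathbb EA_k^2\le3/2$ and $|tA_k|\le1$, so $\mathbb E\cosh(tA_k)\le1+\frac32t^2$. Also, given the past,

$$
\mathbb E\sinh(tA_k)=-\tfrac12\big(1-\tfrac\epsilon2\big)\sinh(t)\tanh(tS_{k-1}).
$$

Put $x_k=\mathbb E\cosh(tS_k)-1$. The addition formula for $\cosh$, the inequality $\sinh y\tanh y\ge\cosh y-1$, and $t\le1/12$ give

$$
x_k\le\Big(1+\frac32t^2-\frac t4\Big)x_{k-1}+\frac32t^2\le\Big(1-\frac t8\Big)x_{k-1}+\frac32t^2 .
$$

Since $x_0=0$, induction gives $x_n\le12t$, and so $\mathbb ES_n^2\le24/t$. Take $h=A$ in Proposition 1. Here $\operatorname{Cov}_q(L,A)=c/4$ and $\operatorname{Var}_q(A)\le c^2$, so

$$
\operatorname{Var}(\widehat\ell)\ge\frac{c^2/16}{24/t+c^2}=\frac1{16(1+288\sqrt\epsilon/\beta)}. \tag{5}
$$

The larger of (4) and (5) has the claimed order. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 2

Until the end of Step 4 we work under $\mathbb P_\rho$. Constants do not depend on $n$, $i$ or $k$. We write $O(\cdot)$ for almost sure bounds and $O_2(\cdot)$ for bounds in $L^2$. Let $\mathcal G_k=\sigma(Y,Z_{1:k})$.

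**Step 1: preliminary bounds.** Put $\mu(\theta)=\mathbb E_{\pi_\theta}T$. Its Jacobian at 0 is $G=\mathbb E_\rho[Ts^{\mathsf T}]$. Letting $\theta\to0$ in the equilibrium condition gives $\mu(0)=0$ and $u^{\mathsf T}Gu\le\gamma|u|^2$ for all $u$. Hence $\|e^{tG}\|\le e^{\gamma t}$ for $t\ge0$. The coordinates of $T$ and $s$ are bounded elements of $\mathcal H$.

Let $Q_k=k\theta_k$. Then $Q_k^{\mathsf T}\mu(\theta_k)\le\gamma|Q_k|^2/k$. Expanding $Q_{k+1}=Q_k+T(Z_{k+1})$ gives

$$
\mathbb E|Q_{k+1}|^2\le\Big(1+\frac{2\gamma}k\Big)\mathbb E|Q_k|^2+C,
$$

$$
\mathbb E|Q_{k+1}|^4\le\Big(1+\frac{4\gamma}k\Big)\mathbb E|Q_k|^4+C\big(1+\mathbb E|Q_k|^2\big).
$$

Since $\gamma<1/2$, induction gives $\mathbb E|Q_k|^2\le Ck$ and $\mathbb E|Q_k|^4\le Ck^2$. Thus

$$
\|\theta_{k-1}\|_4\le Ck^{-1/2}. \tag{6}
$$

Next, $B^*h=\mathbb E_\rho[hT]^{\mathsf T}s$, and $B^jh=\mathbb E_\rho[hs]^{\mathsf T}G^{j-1}T$ for $j\ge1$. Therefore

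$$
e^{tB}h=h+\mathbb E_\rho[hs]^{\mathsf T}\Big(\int_0^te^{uG}du\Big)T .
$$

So $e^{tB}$ has operator norm at most $Ce^{\gamma t}$ in both $L^2$ and $L^\infty$, and the integral defining $\Sigma$ converges. Integrating the derivative of its integrand gives the Lyapunov equation. Since $\|e^{tB}h\|\ge e^{-t\|B\|}\|h\|$, we have $\Sigma\succeq(1+2\|B\|)^{-1}I$, so $\Sigma$ is invertible.

The range of $\Sigma-I$ lies in the span of the coordinates of $s$ and $T$. Hence $\Sigma$ is bounded in $L^\infty$, and $\phi:=\Sigma^{-1}g=g-(\Sigma-I)\phi$ is a bounded function.

For $1\le k\le n$, put $\psi_k=e^{\log(n/k)B}\phi$ and $w_k=(n/k)^\gamma$. Then $\psi_k=O(w_k)$. For $k\ge2$, expanding $e^{\log(k/(k-1))B}$ gives

$$
\psi_k-\psi_{k-1}=-\frac{B\psi_k}{k-1}+O(w_k/k^2). \tag{7}
$$

Because $0<\gamma<1/2$,

$$
\sum_{i\le k}\frac{w_i}{\sqrt i}+\Big(\sum_{i\le k}w_i^2\Big)^{1/2}\le Cw_k\sqrt k,\qquad
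\sum_{k\le n}\frac{w_k}k+\Big(\sum_{k\le n}\frac{w_k^2}k\Big)^{1/2}\le Cn^\gamma. \tag{8}
$$

**Step 2: approximate $\sum_k\phi(Z_k)$ by a martingale.** Let $\xi_k=\psi_k(Z_k)-\mathbb E[\psi_k(Z_k)\mid\mathcal G_{k-1}]$. By Taylor's theorem,

$$
\mathbb E[\psi_k(Z_k)\mid\mathcal G_{k-1}]=\mathbb E_\rho[\psi_ks]^{\mathsf T}\theta_{k-1}+O(w_k|\theta_{k-1}|^2).
$$

Let $V_k=\sum_{i\le k}\psi_k(Z_i)$ and $V_0=0$. By (7) and (6),

$$
V_k-V_{k-1}=\psi_k(Z_k)-\mathbb E_\rho[\psi_ks]^{\mathsf T}\theta_{k-1}+O(w_k/k)=\xi_k+O_2(w_k/k).
$$

Since $\psi_n=\phi$, summing and using (8) gives

$$
\sum_{k\le n}\phi(Z_k)=\sum_{k\le n}\xi_k+O_2(n^\gamma). \tag{9}
$$

**Step 3: obtain the same martingale from swaps.** Define $h_k\in\mathcal H$ by $\sum_{i\le k}h_i=k\Sigma\psi_k$. Then $\sum_{i\le n}h_i=ng$. By (7),

$$
h_k=(\Sigma-\Sigma B)\psi_k+O(w_k/k),\qquad h_k=O(w_k). \tag{10}
$$

For $i<k\le n$, put $u_{ik}=(T(Y)-T(Z_i))/(k-1)$. This is the change in $\theta_{k-1}$ caused by $\tau_i$. Define

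$$
e_{ik}=\frac{\omega_{\theta_{k-1}+u_{ik}}(Z_k)}{\omega_{\theta_{k-1}}(Z_k)}-1,\qquad
M_{ik}=\prod_{j=i+1}^k(1+e_{ij}),\qquad
\zeta_i=h_i(Z_i)\frac{\omega_{\theta_{i-1}}(Y)}{\omega_{\theta_{i-1}}(Z_i)},
$$

with $M_{ii}=1$. The law $\mathbb P_\rho$ has density $\prod_{k\le n}\omega_{\theta_{k-1}}(Z_k)$ with respect to $\rho^{\otimes(n+1)}$. Apply Lemma 1 to $h_i(Y)$ and sum over $i$:

$$
n\,\mathbb E_\rho[g(Y)\mid\mathcal E]=\mathbb E_\rho[W\mid\mathcal E],\qquad W=\sum_{i\le n}\zeta_iM_{in}. \tag{11}
$$

Both $\zeta_k$ and $e_{ik}$ have mean zero given $\mathcal G_{k-1}$. So $W$ is the sum of the martingale differences

$$
d_k=\zeta_k+\sum_{i<k}\zeta_iM_{i,k-1}e_{ik}.
$$

We claim that $d_k=\xi_k+O_2(w_k/\sqrt k)$. This is immediate for $k=1$, so let $k\ge2$.

We have $\zeta_i=O(w_i)$ and $e_{ik}=O(1/k)$. Hence $\mathbb E(M_{ik}-1)^2\le\prod_{j>i}(1+C/j^2)-1\le C/i$. Taylor's theorem and (6) give

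$$
\zeta_i=h_i(Z_i)+O_2(w_i/\sqrt i),\qquad e_{ik}=s(Z_k)^{\mathsf T}u_{ik}+O_2(k^{-3/2}).
$$

Replace first $M_{i,k-1}$, then $\zeta_i$, then $e_{ik}$ by its leading term. At each replacement the other factors obey almost sure bounds, so

$$
\zeta_iM_{i,k-1}e_{ik}=h_i(Z_i)\,s(Z_k)^{\mathsf T}u_{ik}+O_2\big(w_i/(k\sqrt i)\big).
$$

By (8), these errors sum over $i<k$ to $O_2(w_k/\sqrt k)$.

For a fixed bounded function $F$, the variable $h_i(Z_i)F(Z_i)$ has conditional mean $\mathbb E_\rho[h_iF]+O(w_i|\theta_{i-1}|)$. Orthogonality of martingale differences, (6) and (8) give

$$
\frac1{k-1}\sum_{i<k}h_i(Z_i)F(Z_i)=\mathbb E_\rho[F\,\Sigma\psi_{k-1}]+O_2(w_k/\sqrt k).
$$

Use this with $F=1$, where the main term vanishes, and with each coordinate of $T$. The result is

$$
\sum_{i<k}\zeta_iM_{i,k-1}e_{ik}=-(B^*\Sigma\psi_{k-1})(Z_k)+O_2(w_k/\sqrt k).
$$

Combining this with (7), (10) and the Lyapunov equation,

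$$
d_k=\big((\Sigma-\Sigma B-B^*\Sigma)\psi_k\big)(Z_k)+O_2(w_k/\sqrt k)=\psi_k(Z_k)+O_2(w_k/\sqrt k).
$$

Since $\psi_k(Z_k)-\xi_k=O(w_k|\theta_{k-1}|)$, the claim follows.

The variables $d_k-\xi_k$ are martingale differences, so (8) gives $W=\sum_k\xi_k+O_2(n^\gamma)$. By (9) and the boundedness of $\phi$, we get $W=\sum_{k\le n+1}\phi(Z_k)+O_2(n^\gamma)$. This sum is $\mathcal E$-measurable, and conditional expectation contracts $L^2$. So (11) yields

$$
\mathbb E_\rho[g(Y)\mid\mathcal E]=\frac1n\sum_{k\le n}\phi(Z_k)+O_2(n^{\gamma-1}). \tag{12}
$$

**Step 4: return to the candidate.** For large $n$, the logging policies satisfy Assumption 1 with $m=\lceil n/2\rceil$, constant $\epsilon$, and $\beta=C/n$. Thus $v=O(1/n)$.

Let $g_\theta=(q_\theta/\rho)(L-\mathbb E_{q_\theta}L)$ and $\dot g=\nabla_\theta g_\theta|_{\theta=0}$. These are bounded and have mean zero under $\rho$. After rescaling by a constant, Lemma 2 applies to $g_{\theta_n}$, to $q_{\theta_n}/\rho-1$, and to each coordinate of $\dot g$. With the notation of Appendix A, it shows that $U$, $D-1$ and $\mathbb E_\rho[\dot g(Y)\mid\mathcal E]$ have $L^4$ norm $O(n^{-1/2})$. By (3), $\Delta=U+O_2(1/n)$.

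The average $\theta_{n+1}$ over the whole bag is $\mathcal E$-measurable and equals $\theta_n+O(1/n)$. Also,

$$
g_{\theta_n}(Y)=g(Y)+\theta_{n+1}^{\mathsf T}\dot g(Y)+O(|\theta_n|^2+1/n).
$$

Hölder's inequality and (6) now give $U=\mathbb E_\rho[g(Y)\mid\mathcal E]+O_2(1/n)$. Moreover $\bar\ell-\ell=O(1/n)$, because $\ell$ is Lipschitz in $\theta_n$. The true law has bounded density with respect to $\mathbb P_\rho$, so all the $O_2$ bounds transfer to it. Together with (12), this proves the expansion.

**Step 5: the Gaussian limit.** We have $\max_k|\xi_k|/\sqrt n=O(n^{\gamma-1/2})\to0$. The conditional variance of $\xi_k$ is $\langle\psi_k,\psi_k\rangle+O(w_k^2|\theta_{k-1}|)$. By (6) and $\gamma<1/2$, the average of these variances converges in $L^1$ to

$$
\int_0^1\big\|e^{\log(1/u)B}\phi\big\|^2du=\langle\phi,\Sigma\phi\rangle=\langle g,\Sigma^{-1}g\rangle .
$$

The martingale central limit theorem and (9) complete the proof. ∎

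**Now we prove Corollary 2.** For $z$ with $\rho(z)>0$, let $N_z$ be its multiplicity in the bag. By (6) and the martingale law of large numbers, $N_z/n\to\rho(z)$ in probability.

Equal observations receive equal weights. So $p_i=\mathbb P(Y=z\mid\mathcal E)/N_z$ whenever $Z_i=z$. Theorem 3, applied with the indicator of $z$ as the loss, gives $\mathbb P(Y=z\mid\mathcal E)\to q_0(z)$ in probability. Hence $\max_ip_i=O_{\mathbb P}(1/n)$ and $\widehat\ell^+-\widehat\ell=O_{\mathbb P}(1/n)$. Furthermore,

$$
n\widehat\sigma^2\ \xrightarrow{p}\ \sum_z\frac{q_0(z)^2}{\rho(z)}\big(L(z)-\mathbb E_{q_0}L\big)^2=\langle g,g\rangle .
$$

Apply Theorem 3 and Slutsky's lemma. ∎

## Appendix D. Proof of Proposition 2

**(a)** Put $t=c_n$. For $k\le n$, use $c_k\ge t$ and $|\sinh y|\ge\cosh y-1$ to get

$$
\begin{aligned}
\mathbb E[\cosh(tS_k)\mid S_{k-1}]&=\cosh t\,\cosh(tS_{k-1})-c_k\sinh t\,|\sinh(tS_{k-1})|\\
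&\le(\cosh t-t\sinh t)\cosh(tS_{k-1})+t\sinh t .
\end{aligned}
$$

The coefficient $\cosh t-t\sinh t$ is positive for $t\le1/2$, and $2(\cosh t-1)\le t\sinh t$. By induction, $\mathbb E\cosh(tS_k)\le2$. Hence $\mathbb ES_n^2\le2/c_n^2$. Proposition 1 with $h=A$ gives

$$
\operatorname{Var}(\widehat\ell)\ge\frac{1/4}{2/c_n^2+1}\ge\frac{c_n^2}{12}.
$$

**(b)** The bag carries the same information as $S_{n+1}$. On the event $S_{n+1}=j$,

$$
\widehat\ell=\frac{\mathbb P(S_n=j-1)}{\mathbb P(S_n=j-1)+\mathbb P(S_n=j+1)}.
$$

The chain $|S_k|$ moves from 0 to 1. From any other state it moves down with probability $2/3$ and up otherwise. It is positive recurrent with period 2. Detailed balance and symmetry give, along even $n$,

$$
\mathbb P(S_n=0)\to\tfrac12,\qquad\mathbb P(S_n=2i)\to\tfrac34\,4^{-|i|}\quad(i\ne0).
$$

The ratio above therefore tends to $3/11$ at $j=-1$, and to $1/5$ at each odd $j\le-3$. The events $S_{n+1}=-1$ and $S_{n+1}\le-3$ have limiting probabilities $11/32$ and $5/32$. Symmetry and the tightness of $S_{n+1}$ give the stated law.

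Each action appears $n/2+O_{\mathbb P}(1)$ times in the bag, and equal observations have equal weights. So $\max_ip_i=O_{\mathbb P}(1/n)$, and both $\widehat\ell^+-\widehat\ell$ and $\widehat\sigma$ tend to zero in probability. Since $3/11<0.3<8/11$, the probability of certification tends to $11/32+5/32=1/2$. ∎
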